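# Additive Distances, No Additive Model: Worst-Case Lower Bounds for Regression of Unlabelled Networks in Graph Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized linear regression in Graph Space predicts an unlabelled network by fitting a linear model to adjacency matrices and forgetting the node labels. We ask how far this method, or any other, can go when there are many covariates. We consider noiseless functions of $p$ uniform covariates whose pairwise distances are exactly those of a known additive model with $Q$ splines per covariate. For labelled networks, such a function is additive and is learned from $O(pQ)$ observations. For unlabelled networks we prove two worst-case lower bounds. Fix $\varepsilon>0$ and let $Q$ be large in terms of $\varepsilon$. First, on $O(p^2 2^p)$ nodes, every estimator needs $Q^{\Omega(\varepsilon p)}$ observations to explain a fraction $\varepsilon$ of the variance. Second, on $n=O(p^2)$ nodes, a model with continuous basis functions needs interactions of order $\Omega(\varepsilon p)$ to do so, even with unlimited data. The second example uses large constant weights, whose size depends on the basis. It shows that polynomial regression can need degree $\Omega(\sqrt n)$. Conversely, we prove that degree $O(n\log n)$ suffices for any fixed accuracy and any $p$. The constants in the node counts and degrees depend on $Q$ and on the accuracy.

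**Keywords:** Graph-valued regression; Graph Space; Minimax lower bounds; Curse of dimensionality; Additive models

---

Predicting an unlabelled network from a vector of covariates means estimating a function with values in *Graph Space*, the quotient of the space of adjacency matrices by node permutations [2]. Calissano, Feragen and Vantini [1] introduced a parametric model for this task. They expand a labelled network in continuous basis functions chosen by the user and project the result onto the quotient. They prove that their Align All and Compute (AAC) algorithm almost surely stops at a local least squares solution. They motivate the model by the curse of dimensionality that affects kernel and nearest neighbour methods, and by the flexibility of nonlinear bases such as polynomials.

For Euclidean responses, the classical remedy for many covariates is an additive model [3]. Additivity has an intrinsic meaning: the squared distance between two responses is a sum of terms, one for each covariate. It is natural to hope that a graph-valued function with this property can be fitted by a small model, from few observations, once the nodes are aligned well. We show that both hopes fail in the worst case, however the alignment is done.

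The closest earlier obstruction is the *responsibility problem*: a continuous family of unordered objects need not have a continuous labelling [6; 7; 8]. These results concern discontinuity. They do not bound mean squared error or sample size from below, since a discontinuous labelling can still be approximated well on average. Mixon, Needham and Willey [9] study when a sample in an orbit space can be aligned simultaneously, in order to certify Fréchet means. Consistency and rates for regression with metric responses are studied in [4; 5].

In metric geometry, Khot and Naor [10] use quotients of the cube by codes to obstruct embeddings, and Agarwal et al. [11] construct integrality gaps for labelling problems on the cube. Andoni, Naor and Neiman [12] embed the square root of any finite metric almost isometrically into a Wasserstein space. This offers a general way to transfer hard finite problems to unordered point clouds, at a size that grows with the family being embedded. Our examples are exactly isometric, are defined for continuous covariates, and can have far fewer nodes than the number of observations they rule out. To our knowledge, the separations below are new.

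The construction combines three known tools: the non-signalling parity correlations of Popescu and Rohrlich [13; 14], small-bias codes [16; 17], and the gadgets of Cai, Fürer and Immerman [15]. The parity correlations let any two responses be aligned as if the covariates acted separately. The codes make every simultaneous labelling depend on many covariates at once.

The paper is organized as follows. Section 1 recalls Graph Space. Section 2 states the two lower bounds and the corresponding upper bounds. Section 3 constructs the hard regression functions, and Section 4 discusses what remains open. The proofs are in the appendices.

## 1 Graph Space

A graph on $n$ nodes with scalar attributes is a matrix in $X=\mathbb R^{n\times n}$, with node attributes on the diagonal. We give $X$ the Frobenius norm $|\cdot|$. The group $T$ of node permutations acts on $X$ by isometries, and $\pi(x)=[x]=Tx$ is the projection onto Graph Space $X/T$. The quotient distance is

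$$d([x],[x'])=\min_{t\in T}|tx-x'|.$$

All graphs in our examples are undirected. We write $[p]=\{1,\dots,p\}$, and subscripts on $O(\cdot)$ list the parameters on which the constant depends.

## 2 Limits of Regression in Graph Space

Throughout, the test point $s$ is uniform on $[0,1]^p$ unless stated otherwise.

**Definition 1 (Generalized linear regression model [1]).** Given finitely many continuous functions $\phi_i\colon[0,1]^p\to\mathbb R$, a *model* is a map

$$f_\beta=\pi\circ h_\beta,\qquad h_\beta(s)=\sum_i\beta_i\phi_i(s),\qquad \beta_i\in X.$$

The basis has *order at most $m$* if each $\phi_i$ depends on at most $m$ covariates. For example, the monomials of total degree at most $m$ have order at most $m$.

**Definition 2 (Explained variance).** For a non-constant continuous $f\colon[0,1]^p\to X/T$ and a predictor $\hat f$, put

$$\operatorname{Var}(f)=\inf_{\gamma\in X/T}\mathbb E\,d^2(f(s),\gamma),\qquad R^2(\hat f;f)=1-\frac{\mathbb E\,d^2(f(s),\hat f(s))}{\operatorname{Var}(f)}.$$

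The expectation includes any randomness in $\hat f$.

Fix an integer $Q\ge2$ and cut each axis into $Q$ bins. Write $Qs_j=\sigma_j-1+u_j$, where $\sigma_j\in[Q]$ and $u_j\in[0,1)$, with $u_j=1$ if $s_j=1$. Define

$$\psi(u)=1-|2u-1|,\qquad \Psi(s_j)=\psi(u_j)\,e_{\sigma_j}\in\mathbb R^Q .$$

The coordinates of $\Psi$ are linear splines, one supported on each bin, and $\mathbb E\,\psi(u_j)^2=1/3$.

**Definition 3 (Metrically additive function).** A function $f\colon[0,1]^p\to X/T$ is *metrically additive* if, for all $s,s'$,

$$d^2(f(s),f(s'))=\sum_{j=1}^p|\Psi(s_j)-\Psi(s'_j)|^2. \tag{1}$$

Such a function is $2Q$-Lipschitz. For independent $s,s'$, the triangle inequality gives

$$\operatorname{Var}(f)\ge\tfrac14\,\mathbb E\,d^2(f(s),f(s'))=\tfrac p2\left(\tfrac13-\tfrac1{4Q}\right)\ge \tfrac p{10}.$$

We call the set of points with all $u_j=1/2$ the *factorial design*. On it, the right side of Equation (1) is twice the number of coordinates in which $s$ and $s'$ differ. These are the distances of a main-effects analysis of variance.

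*Remark 1 (Labelled networks).* Suppose that a function with values in $X$ satisfies Equation (1) for the Euclidean distance. Isometries between subsets of Euclidean spaces are restrictions of affine maps, so the function is an additive model with $pQ+1$ terms. Given $k$ independent uniform noiseless observations, least squares predicts it exactly with probability at least $1-(pQ+1)/(k+1)$. Indeed, among $k+1$ exchangeable feature vectors, at most $pQ+1$ lie outside the span of the others.

### 2.1 The number of observations

An *estimator* is any rule, possibly randomized, that maps noiseless observations $(s^i,f(s^i))_{i\le k}$, $k\ge1$, to a predictor with values in $X/T$. The design points $s^i$ may be fixed or random, and are independent of $f$ and of the test point. In particular, AAC with any basis and any initialization is an estimator.

**Theorem 1.** *Let $Q\ge2$, let $0<\eta<1/3$, and let $r$ divide $p$. For some $n=O_{Q,\eta}(pr2^r)$ there is a finite family of metrically additive functions with the following properties.*

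a) *For every design of size $k$ and every estimator $\hat f$, some member $f$ of the family satisfies*

$$R^2(\hat f;f)\le 3\eta+\frac{3}{\log_2Q}\left(1+\frac{\log_2k}{r}\right).$$

b) *If $r=p$ and $s,s^1,\dots,s^k$ are any points of the factorial design, then every estimator satisfies, on average over the family,*

$$\mathbb E\,d^2(f(s),\hat f(s))\ge\frac{1-3\eta}{2}\,\min_{i\le k}d^2(f(s),f(s^i)).$$

See Appendix A for the proof. Taking $\eta=\varepsilon/6$, a guarantee of $R^2\ge\varepsilon$ requires

$$k\ge\left(Q^{\varepsilon/6}/2\right)^{r}.$$

For $r=p$ and large $Q$, this is $Q^{\Omega(\varepsilon p)}$ observations, on $O(p^22^p)$ nodes. For $p=2^r$, with $r$ a power of two, it is $p^{(\varepsilon/6)\log_2Q-1}$ observations, on $O(p^2\log p)$ nodes. In both regimes, for any $A$ there is a $Q$ for which more than $n^A$ observations are needed as $p$ grows. By Remark 1, labelled networks with the same distances need $O(pQ)$.

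*Remark 2 (Sharpness).* Observe $f$ at the centres of a grid of $M^p$ equal cells. The nearest neighbour rule then has squared error at most $Q^2p/M^2$. So $\lceil Q\sqrt{10/\varepsilon}\,\rceil^p$ observations give $R^2\ge1-\varepsilon$ for every metrically additive $f$, and the bound for $r=p$ is sharp up to the constant in the exponent.

The minimum in part b) is the error of the nearest neighbour rule for the Hamming distance, and it is the same for every metrically additive $f$. Hence, for these $n$, that rule is minimax within a factor $2/(1-3\eta)$ on every subset of the factorial design.

### 2.2 The order of the basis

For the model of Definition 1, the dependence on $p$ is already exponential with quadratically many nodes. This is a limit of the model itself, so neither more data nor global optimization removes it.

**Theorem 2.** *Let $p\ge2$ and $Q\ge4$. For some $n=O_Q(p^2)$ there are metrically additive functions $f_W$, $W\ge7\sqrt p$, with the following property. For every finite continuous basis of order at most $m$, where $m\ge1$, there is a $W_0$ such that for all $W\ge W_0$ and all coefficients $\beta$,*

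$$R^2(f_\beta;f_W)\le\frac{12m}{p}+\frac{15}{\sqrt Q}.$$

See Appendix B for the proof. The parameter $W$ scales a constant part of the graph and does not affect the distances between responses. A single $W$ works for the polynomial bases of all degrees up to $p$. If $Q\ge(30/\varepsilon)^2$, polynomial regression therefore needs degree at least $\varepsilon p/24$ to reach $R^2\ge\varepsilon$. The full polynomial model of that degree has exponentially many terms in $p$.

In terms of the number of nodes, this degree is $\Omega(\sqrt n)$. A polynomial dependence on $n$ is also the worst that can happen.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. For all $n$ and $p$, all $0<\varepsilon<1$ and every $L$-Lipschitz function $f\colon[0,1]^p\to X/T$, some polynomial $h\colon\mathbb R^p\to X$ of total degree at most $C\varepsilon^{-5}(1+\log n!)$ satisfies*

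$$\mathbb E\,d^2(f(s),\pi(h(s)))\le\varepsilon L^2p .$$

See Appendix C for the proof. For metrically additive functions, we have $L=2Q$ and $\operatorname{Var}(f)\ge p/10$. So degree $O_{Q,\varepsilon}(n\log n)$ gives $R^2\ge1-\varepsilon$, whatever the number of covariates.

## 3 The Hard Regression Functions

Both lower bounds use one construction, with different choices of parity checks. The lemmas of this section are proved in Appendix D.

### 3.1 Parity checks

Fix an integer $b\ge1$ and a family $\mathcal H$ of nonempty subsets of $[p]$, in which every $j\in[p]$ belongs to the same positive number of sets. For each $S\in\mathcal H$, fix a function $F_S\colon[Q]^S\to\mathbb F_2^b$.

Covariate $j$ receives a hidden word $y_j=(y_{j,S})_{S\ni j}$ with $y_{j,S}\in\mathbb F_2^b$. Let $\ell$ be its length in bits. For $\sigma\in[Q]^p$, let $Y(\sigma)$ be the set of tuples $y=(y_1,\dots,y_p)$ such that

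$$\sum_{j\in S}y_{j,S}=F_S(\sigma_S)\qquad\text{for all }S\in\mathcal H. \tag{2}$$

Different checks involve different variables. Hence $Y(\sigma)$ is nonempty, and it is a coset of the group $G$ of solutions of the homogeneous system.

The essential property is that a covariate which changes can repair the checks by itself:

**(NS)** For all $\sigma,\sigma'$ and all $y'\in Y(\sigma')$, there is $y\in Y(\sigma)$ with $y_j=y'_j$ whenever $\sigma_j=\sigma'_j$.

To see this, for each $S$ with $\sigma_S\ne\sigma'_S$ choose $j\in S$ with $\sigma_j\neq\sigma'_j$, and adjust $y'_{j,S}$. This is the non-signalling property of parity correlations [13; 14].

### 3.2 From parity checks to graphs

We first encode the hidden words so that any change of a word is costly.

**Lemma 4.** *For $0<\eta\le1/2$ there are linear forms $\chi_1,\dots,\chi_N\colon\mathbb F_2^\ell\to\mathbb F_2$, with $N=O_\eta(\ell)$, computed by a circuit of $O_\eta(\ell)$ two-input XOR gates, such that the unit vectors*

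$$v(w)=N^{-1/2}\big((-1)^{\chi_a(w)}\big)_{a\le N}$$

*satisfy $|\langle v(w),v(w')\rangle|\le\eta$ for all $w\ne w'$.*

Let $H=(\mathbb R^Q\otimes\mathbb R^N)^p$, with coordinates indexed by $(j,c,a)\in[p]\times[Q]\times[N]$. Put

$$z(s,y)=\big(\Psi(s_j)\otimes v(y_j)\big)_{j\le p}\in H,\qquad\text{so that}\qquad |z(s,y)|^2=\sum_j\psi(u_j)^2\le p.$$

For $g\in G$, let $D_g$ multiply coordinate $(j,c,a)$ by $(-1)^{\chi_a(g_j)}$. Then $D_gz(s,y)=z(s,y+g)$. The next lemma realizes these maps as node permutations.

**Lemma 5.** *For some $n=O_{Q,\eta}(p\ell)$, and for every larger $n$, there are a symmetric integer matrix $B\in X$ and a linear isometric identification of $H$ with a space of diagonal matrices in $X$, such that the permutations fixing $B$ act on $H$ exactly as the maps $D_g$, $g\in G$. Neither $B$ nor the identification depends on the functions $F_S$.*

We call $B$ the *scaffold*. For $W\ge7\sqrt p$, define

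$$f(s)=[\,WB+z(s,y)\,],\qquad y\in Y(\sigma), \tag{3}$$

where $\sigma$ is the vector of bins of $s$. By Lemma 5, this graph does not depend on the choice of $y$.

**Lemma 6.** *Let $f$ be given by Equation (3), and let $x\in X$.*

a) *If $|x-WB|\le W/3$, then $d([x],f(s))=\min_{y\in Y(\sigma)}|x-WB-z(s,y)|$.*

b) *If $d([x],[WB])>W/3$, then $d^2([x],f(s))\ge p$.*

c) *The function $f$ is metrically additive, and $\operatorname{Var}(f)\le p/3$.*

Thus the pairwise distances reveal nothing about the functions $F_S$. A prediction, however, must commit to hidden words that satisfy Equation (2). For Theorem 1 we take the $F_S$ to be random, so that they cannot be guessed. For Theorem 2 we use explicit checks on pairs, which no low-order rule can satisfy.

## 4 Conclusion and Further Development

Removing node labels can turn an additive regression problem into one with the full curse of dimensionality, without changing any distance between responses. A parametric model in Graph Space therefore needs an assumption beyond these distances, such as the existence of one labelling that varies simply with the covariates.

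Our results are worst-case statements, and three questions remain. The exponential bound of Theorem 1 uses exponentially many nodes, and we do not know whether superpolynomially many observations can be necessary for fixed $Q$ and polynomial $n$. Theorem 2 uses the continuity of the basis and gives no quantitative bound on $W_0$. Finally, the worst-case polynomial degree for fixed accuracy is determined only between $\sqrt n$ and $n\log n$.

## A Proof of Theorem 1

Partition $[p]$ into groups $I$ of size $r$. Let $\mathcal H$ consist of all nonempty subsets of these groups, and put

$$b=\lceil(r+1)\log_2(1+1/\eta)\rceil,\qquad W=7\sqrt p .$$

Then $\ell=b2^{r-1}$ and $n=O_{Q,\eta}(pr2^r)$. The family consists of the functions in Equation (3) for all choices of $(F_S)$. Averaging over it means taking all values $F_S(\cdot)$ independent and uniform in $\mathbb F_2^b$.

Fix the design and the test point, with bin vectors $\sigma^1,\dots,\sigma^k$ and $\sigma$. Write $\psi_j=\psi(u_j)$ for the test point. We first prove the pointwise bound

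$$\mathbb E\,d^2(f(s),\hat f(s))\ge(1-3\eta)\sum_I\ \min_{i\le k}\sum_{j\in I:\ \sigma_j\ne\sigma^i_j}\psi_j^2 . \tag{4}$$

Condition on all values $F_S(\sigma^i_S)$ and on the internal randomness of the estimator. These determine the observations, and hence the prediction $\hat f(s)=[x]$. Call $S\in\mathcal H$ *new* if $\sigma_S\neq\sigma^i_S$ for every $i$. For a new set, $F_S(\sigma_S)$ is still uniform after the conditioning.

If $d([x],[WB])>W/3$, then Lemma 6 b) gives an error of at least $p$, which is at least the right side of Equation (4). Otherwise, choose the representative $x$ so that $|x-WB|\le W/3$. Let $\xi_j\in\mathbb R^N$ be a unit vector spanning a line that contains the component of $x-WB$ in the coordinates $(j,\sigma_j,\cdot)$. The squared distance from $\psi_jv(y_j)$ to that line is $\psi_j^2(1-\langle\xi_j,v(y_j)\rangle^2)$. By Lemma 6 a),

$$d^2(f(s),[x])\ge\sum_I\ \min_{y\in Y(\sigma)}\sum_{j\in I}\psi_j^2\big(1-\langle\xi_j,v(y_j)\rangle^2\big). \tag{5}$$

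Consider the lists

$$\mathcal L_j=\{w\in\mathbb F_2^\ell:\langle\xi_j,v(w)\rangle^2>2\eta\}.$$

By Lemma 4, the Gram matrix of the vectors $v(w)$, $w\in\mathcal L_j$, has largest eigenvalue at most $1+\eta|\mathcal L_j|$. Therefore

$$2\eta|\mathcal L_j|\le\sum_{w\in\mathcal L_j}\langle\xi_j,v(w)\rangle^2\le1+\eta|\mathcal L_j|,$$

and so $|\mathcal L_j|\le1/\eta$. The lists are fixed by the conditioning.

Call a group $I$ *lucky* if there are a new $S\subseteq I$ and words $y_j\in\mathcal L_j$, $j\in S$, that satisfy the check for $S$. A union bound gives

$$\mathbb P(I\text{ is lucky})\le\sum_{S\subseteq I}\eta^{-|S|}\,2^{-b}=(1+1/\eta)^r\,2^{-b}\le\eta .$$

Suppose that $I$ is not lucky, and let $y\in Y(\sigma)$. The set $A=\{j\in I:y_j\in\mathcal L_j\}$ is then empty or not new, so $\sigma_A=\sigma^i_A$ for some $i$. Every $j\in I$ with $\sigma_j\ne\sigma^i_j$ lies outside $A$, and contributes at least $(1-2\eta)\psi_j^2$ to Equation (5). Since $(1-\eta)(1-2\eta)\ge1-3\eta$, taking expectations proves Equation (4).

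For part b) there is one group, and all $\psi_j=1$. The inner sum in Equation (4) then equals $\frac12d^2(f(s),f(s^i))$, as required.

For part a), let $s$ be uniform and put $M_{I,i}=|\{j\in I:\sigma_j=\sigma^i_j\}|$. Then $\mathbb E\,Q^{M_{I,i}}=(2-1/Q)^r\le2^r$. Jensen's inequality gives

$$\mathbb E\max_{i\le k}M_{I,i}\le\frac{r+\log_2k}{\log_2Q}.$$

The sum over $I$ in Equation (4) is at least $\sum_j\psi_j^2-\sum_I\max_iM_{I,i}$. Averaged over the family, the design and the test point, the squared error is therefore at least

$$\frac p3\left(1-3\eta-\frac3{\log_2Q}\Big(1+\frac{\log_2k}r\Big)\right).$$

Some member of the family has at least this error, and $\operatorname{Var}(f)\le p/3$ by Lemma 6 c). This proves part a). $\square$

## B Proof of Theorem 2

Let $\mathcal H$ consist of all pairs, and take $b=Q^2$ and $\eta=Q^{-1/2}$. For $i<j$, let $F_{\{i,j\}}(\sigma_i,\sigma_j)$ be the standard basis vector $e_{(\sigma_i,\sigma_j)}$ of $\mathbb F_2^{Q\times Q}$. Then $\ell=(p-1)Q^2$ and $n=O_Q(p^2)$. Let $f_W$ be the function in Equation (3).

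Fix the basis, and let $V$ be the finite-dimensional space of all maps $h_\beta$. Note that $th\in V$ whenever $t\in T$ and $h\in V$. We rely on two lemmas. The first says that a continuous model cannot relabel a heavy scaffold as $s$ varies.

**Lemma 7.** *For all sufficiently large $W$, every $h\in V$ with $\mathbb E\,d^2(\pi(h(s)),f_W(s))\le p$ admits $t\in T$ such that $|th(s)-WB|\le W/3$ for all $s$.*

For the second, let $\sigma$ be uniform on $[Q]^p$. Every vector-valued function $Z$ of $\sigma$ has an orthogonal decomposition $Z=\sum_{S\subseteq[p]}Z^S$, the Efron–Stein decomposition [20]. Averaging over a set of coordinates deletes exactly the terms whose index $S$ meets that set. In particular, a sum of functions of at most $m$ coordinates has $Z^S=0$ for $|S|>m$. We write $\|Z\|^2=\mathbb E|Z(\sigma)|^2$.

**Lemma 8.** *Choose any $y(\sigma)\in Y(\sigma)$ for each $\sigma$, and put*

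$$Z_j(\sigma)=e_{\sigma_j}\otimes v(y_j(\sigma)),\qquad w_j=\sum_{|S|\le m}\|Z_j^S\|^2.$$

*Then $\sum_jw_j\le4m+2p\big(\sqrt{2/Q}+\eta\big)$.*

Assume the lemmas, and take $W$ as in Lemma 7. A model with mean squared error above $p$ has negative $R^2$, since $\operatorname{Var}(f_W)\le p/3$. For any other model $\pi\circ h$, we may replace $h$ by $th$ and apply Lemma 6 a) at every $s$.

Condition on $u=(u_1,\dots,u_p)$. The vector $\sigma$ remains uniform. Let $y(\sigma)$ attain the minimum in Lemma 6 a), and let $x_j(\sigma)$ be the component of $h(s)-WB$ in the $j$th block of $H$. Each $x_j$ is a sum of functions of at most $m$ coordinates of $\sigma$, and $\|Z_j\|=1$. Thus

$$\mathbb E\big[d^2(\pi(h(s)),f_W(s))\mid u\big]\ge\sum_j\|x_j-\psi(u_j)Z_j\|^2\ge\sum_j\psi(u_j)^2(1-w_j)\ge\sum_j\psi(u_j)^2-\sum_jw_j .$$

Apply Lemma 8 and average over $u$. Since $6\sqrt2+6<15$, we obtain

$$\mathbb E\,d^2(\pi(h(s)),f_W(s))\ge\frac p3\left(1-\frac{12m}p-\frac{15}{\sqrt Q}\right). \tag{6}$$

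Together with $\operatorname{Var}(f_W)\le p/3$, this proves the theorem. $\square$

*Proof of Lemma 7.* Suppose that there are counterexamples $h_i$ for a sequence $W_i\to\infty$. Since $d(f_W(s),[WB])\le\sqrt p$, we have

$$\mathbb E\,\operatorname{dist}^2\big(h_i(s)/W_i,\ TB\big)\le4p/W_i^2\longrightarrow0 .$$

So the sequence $h_i/W_i$ is bounded in $L^2$. The space $V$ is finite-dimensional and consists of continuous functions, so a subsequence converges uniformly.

The limit is continuous, and it takes values in the finite set $TB$ almost everywhere, hence everywhere. As the cube is connected, the limit is a constant $t^{-1}B$. Far enough along the subsequence, $|th_i-W_iB|\le W_i/3$ everywhere, which is a contradiction. $\square$

*Proof of Lemma 8.* Put $K=\lceil p/(2m)\rceil$, so that $K-1\le(p-1)/(2m)$. Let $J$ be a uniform $K$-subset of $[p]$, and let $j$ be uniform in $J$. Given $j$, a fixed set $S$ with $|S|\le m$ meets $J\setminus\{j\}$ with probability at most $m(K-1)/(p-1)\le1/2$. Write $\mathcal A_{J,j}$ for averaging over the coordinates in $J\setminus\{j\}$. We obtain

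$$\frac1p\sum_{j=1}^pw_j\le2\,\mathbb E_J\Big[\frac1K\sum_{j\in J}\|\mathcal A_{J,j}Z_j\|^2\Big]. \tag{7}$$

Fix $J$ and condition on the coordinates of $\sigma$ outside $J$. For $j\in J$ and $c\in[Q]$, let $\rho_j(c)$ be a most likely value of $y_j(\sigma)$ given $\sigma_j=c$. Put

$$A=\{j\in J:y_j(\sigma)=\rho_j(\sigma_j)\}.$$

Let $y_j$ and $y'_j$ be independent copies of $y_j(\sigma)$ given $\sigma_j=c$. By Lemma 4, when $\sigma_j=c$ we have

$$|\mathcal A_{J,j}Z_j|^2=\mathbb E\langle v(y_j),v(y'_j)\rangle\le\mathbb P(y_j=y'_j)+\eta\le\mathbb P(j\in A\mid\sigma_j=c)+\eta .$$

Consequently $\sum_{j\in J}\mathbb E|\mathcal A_{J,j}Z_j|^2\le\mathbb E|A|+K\eta$.

If $i<j$ both belong to $A$, the check for $\{i,j\}$ reads

$$e_{(\sigma_i,\sigma_j)}=\rho_i(\sigma_i)_{\{i,j\}}+\rho_j(\sigma_j)_{\{i,j\}} .$$

The right side lies in the span of $2Q$ fixed vectors. This span contains at most $2Q$ of the $Q^2$ standard basis vectors, so $\mathbb P(i,j\in A)\le2/Q$. By Jensen's inequality,

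$$\mathbb E|A|\,(\mathbb E|A|-1)\le\mathbb E\big[|A|(|A|-1)\big]\le2K^2/Q .$$

Hence $\mathbb E|A|\le1+K\sqrt{2/Q}$. Remove the conditioning, insert this in Equation (7), and use $1/K\le2m/p$. $\square$

*Remark 3.* The term $m/p$ in Equation (6) has the right order for $m\le p$. Satisfy each check using only its larger index, so that $y_j$ depends only on $\sigma_1,\dots,\sigma_j$. Predicting $WB$ plus the first $m$ blocks of $z(s,y)$ gives mean squared error at most $\frac p3(1-m/p)$. These blocks are $L^2$ limits of polynomials in the first $m$ covariates, and they do not depend on $W$.

## C Proof of Theorem 3

We choose labels that rarely change under small perturbations of $s$, and then truncate a Legendre expansion. Randomized rounding with a logarithmic loss in the number of labels is familiar from unique games [18]. Below, $C$ denotes absolute constants.

Rescale so that $L^2p=1$. Any two values of $f$ are then within distance $1$. Put $\Lambda=1+\log n!$ and $\tau^2=\varepsilon/\Lambda$.

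**Nearest representatives.** For an orbit $\gamma$, let $P_\gamma(w)$ be its point nearest to $w\in X$. This point is unique for almost every $w$, and $P_\gamma(tw)=tP_\gamma(w)$. Hence

$$\Delta(\gamma,\gamma',[w])=|P_\gamma(w)-P_{\gamma'}(w)|$$

depends only on the orbit of $w$.

Take $x\in\gamma$ and $x'\in\gamma'$ with $|x-x'|=d(\gamma,\gamma')$. Let $w=x+\tau\Gamma$, with $\Gamma$ standard Gaussian in $X$. The point $a=P_{\gamma'}(w)$ satisfies $|a-x'|^2\le2\langle w-x',a-x'\rangle$. It follows that

$$|a-x'|\le2|x-x'|+2\tau M',$$

where $M'$ is the maximum of zero and the projections of $\Gamma$ on the directions from $x'$ to the other points of $\gamma'$. There are fewer than $n!$ such directions, so $(\mathbb E M'^4)^{1/4}\le C\sqrt\Lambda$. The same argument applies to $P_\gamma(w)-x$. Therefore

$$\big(\mathbb E\,\Delta(\gamma,\gamma',[x+\tau\Gamma])^4\big)^{1/4}\le3d(\gamma,\gamma')+C\sqrt\varepsilon . \tag{8}$$

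**A stable labelling.** Let $\nu_s$ be the law of $[x+\tau\Gamma]$ for $x\in f(s)$. Write $d_{ss'}=d(f(s),f(s'))$. Comparing Gaussians centred at aligned representatives gives $\operatorname{TV}(\nu_s,\nu_{s'})\le d_{ss'}/(2\tau)$.

We use correlated sampling [19]. All $\nu_s$ have densities with respect to the push forward of Lebesgue measure. Take one Poisson process on $(X/T)\times[0,\infty)^2$, with intensity the product of that measure and Lebesgue measure. Regard the last two coordinates as height and time. Let $\Theta_s$ be the location of the earliest point lying below the density of $\nu_s$. Then $\Theta_s$ has law $\nu_s$, is jointly measurable in $s$ and the process, and satisfies

$$\mathbb P(\Theta_s\ne\Theta_{s'})\le2\operatorname{TV}(\nu_s,\nu_{s'})\le d_{ss'}/\tau .$$

Fix $x_0\in f(0)$. Let $w_s$ be a representative of $\Theta_s$ nearest to $x_0$, with ties broken lexicographically. Put $g(s)=P_{f(s)}(w_s)\in f(s)$.

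Almost surely $P_{f(0)}(w_s)=x_0$, so Equation (8) gives $\mathbb E|g(s)-x_0|^4\le C$. On the event $\Theta_s=\Theta_{s'}$, we have $|g(s)-g(s')|=\Delta(f(s),f(s'),\Theta_s)$. Using Equation (8) on this event and the Cauchy–Schwarz inequality on its complement,

$$\mathbb E|g(s)-g(s')|^2\le C\Big(d_{ss'}^2+\varepsilon+\sqrt{d_{ss'}/\tau}\Big). \tag{9}$$

**Truncation.** Let $(s,s')$ be two states, at time lag $\delta=\varepsilon^5/\Lambda$, of the stationary Jacobi diffusion with generator $\sum_j\partial_j\,s_j(1-s_j)\,\partial_j$. This diffusion is reversible for the uniform measure. Its eigenfunctions are the products of Legendre polynomials of degrees $\kappa_j$, with eigenvalues $-\sum_j\kappa_j(\kappa_j+1)$. In particular,

$$\mathbb E|s-s'|^2=\tfrac p6(1-e^{-2\delta}),\qquad\text{so}\qquad \mathbb E\,d_{ss'}^2\le\delta .$$

Average Equation (9) over $(s,s')$. Since $(\delta/\tau^2)^{1/4}=\varepsilon$, some realization of $g$ satisfies $\mathbb E|g(s)-g(s')|^2\le C\varepsilon$. It is bounded, and $g(s)\in f(s)$ for almost every $s$.

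Let $h$ be the Legendre expansion of $g$ truncated at total degree $1/\delta$. Each omitted eigenvalue has absolute value at least $2/\delta$. Thus

$$\mathbb E|g(s)-g(s')|^2\ge2(1-e^{-2})\,\mathbb E|g(s)-h(s)|^2\ge\mathbb E\,d^2(f(s),\pi(h(s))).$$

Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. $\square$

## D Proofs of Lemmas 4, 5 and 6

*Proof of Lemma 4.* We use Spielman's theorem [16] in the following form. There is an absolute constant $c_0>0$ such that, for every $\ell$, some linear map $E$ on $\mathbb F_2^\ell$ has $O(\ell)$ outputs, is computed by $O(\ell)$ two-input XOR gates, and sends each nonzero input to a word with at least a fraction $c_0$ of ones. We reduce the bias by random sums, as in [17].

Let $\chi$ be a sum of $\theta$ independent terms. Each term is zero with probability $1/2$, and is otherwise a uniformly chosen coordinate of $E$. If $w\neq0$ and $E(w)$ has a fraction $\alpha\ge c_0$ of ones, then $\mathbb E(-1)^{\chi(w)}=(1-\alpha)^\theta$. This lies in $[0,\eta/2]$ for some $\theta=O(\log(2/\eta))$.

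Take $N$ independent copies of $\chi$. By Hoeffding's inequality, the average of $(-1)^{\chi_a(w)}$ exceeds $\eta$ in absolute value with probability at most $2e^{-N\eta^2/8}$. For a suitable $N=O(\ell/\eta^2)$, this is less than $2^{-\ell}$, so one choice works for all $w\ne0$. Finally, $\langle v(w),v(w')\rangle$ is this average at $w+w'$, and the circuit has $O(\ell+N\theta)$ gates. $\square$

*Proof of Lemma 5.* We write $G$ as the solution set of a sparse homogeneous linear system. Its variables are:

- the bits of $g=(g_1,\dots,g_p)$;
- the wires of a copy of the circuit of Lemma 4 applied to each $g_j$;
- the wires of chains of XOR gates computing the bits of $\sum_{j\in S}g_{j,S}$, for each $S\in\mathcal H$;
- one further variable $o_{j,c,a}$ for each coordinate of $H$.

The equations say that each gate is correct, that each check sum vanishes, and that $o_{j,c,a}$ equals the wire computing $\chi_a(g_j)$, or zero if that form vanishes. There are $O_{Q,\eta}(p\ell)$ variables and equations, and each equation involves at most three variables. The solutions correspond bijectively to the elements of $G$.

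We now use the gadget of [15]. For each variable $\omega$, create two nodes $(\omega,0)$ and $(\omega,1)$. For each equation, create one node for each satisfying assignment $\alpha$ of its variables. Join this node by unit-weight edges to the nodes $(\omega,\alpha_\omega)$. The nodes of one variable, or of one equation, form a *class*. Give each class its own positive integer as diagonal weight. The resulting matrix is $B$. To increase $n$, add isolated nodes with further distinct diagonal weights.

A permutation fixing $B$ preserves the classes. It therefore sends $(\omega,\iota)$ to $(\omega,\iota+\zeta_\omega)$ for some vector of bits $\zeta$. The node of the zero assignment of an equation must be sent to a node adjacent to all the corresponding $(\omega,\zeta_\omega)$. So $\zeta$ satisfies every equation. Conversely, each solution $\zeta$ defines a permutation fixing $B$, which sends $\alpha$ to $\alpha+\zeta$.

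Identify the basis vector $(j,c,a)$ of $H$ with the diagonal matrix having entry $2^{-1/2}$ at $(o_{j,c,a},0)$ and $-2^{-1/2}$ at $(o_{j,c,a},1)$. These matrices are orthonormal. The permutation associated with $g\in G$ multiplies this matrix by $(-1)^{\chi_a(g_j)}$. $\square$

*Proof of Lemma 6.* The representatives of $f(s)$ are the matrices $W\,tB+t\,z(s,y)$, $t\in T$. By Lemma 5, those with $tB=B$ are exactly the matrices $WB+z(s,y)$ with $y\in Y(\sigma)$.

If $|x-WB|\le W/3$, these representatives are within $W/3+\sqrt p$ of $x$. If $tB\ne B$, then $|tB-B|\ge1$ by integrality, so the corresponding representative is at distance at least $2W/3-\sqrt p$ from $x$. Since $W>6\sqrt p$, part a) follows.

For part b), the triangle inequality gives $d([x],f(s))\ge W/3-\sqrt p\ge\sqrt p$.

For part c), apply part a) to $x=WB+z(s',y')$ with $y'\in Y(\sigma')$. This gives

$$d^2(f(s),f(s'))=\min_{y\in Y(\sigma)}\sum_j\Big(|\Psi(s_j)|^2+|\Psi(s'_j)|^2-2\langle\Psi(s_j),\Psi(s'_j)\rangle\,\langle v(y_j),v(y'_j)\rangle\Big).$$

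Since $\langle\Psi(s_j),\Psi(s'_j)\rangle\ge0$, the $j$th term is at least $|\Psi(s_j)-\Psi(s'_j)|^2$. Equality holds if $\sigma_j\ne\sigma'_j$, and also if $y_j=y'_j$. Property (NS) provides one $y$ for which equality holds for every $j$, which proves Equation (1).

Finally, the constant predictor $[WB]$ has mean squared error at most $\mathbb E\sum_j\psi(u_j)^2=p/3$. $\square$
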